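\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\D}{\mathsf D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}

\title{Flow Matching with Missing Data:\\ The Exponential Price of an Ignorable Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flow matching with missing entries is exact when an oracle supplies the missing values, and the oracle is the same whether data are missing completely at random (MCAR) or missing at random (MAR). We determine what can be learned without it. We observe $n$ records in dimension $d$ from a law with a Lipschitz velocity field. Each entry is observed with probability bounded below, so there may be no complete record. Put $k=\log n/\log d$. For $d^2\le n\le e^{\sqrt d}$, the minimax Wasserstein error per coordinate is of order $1/k$ under MCAR, as with complete data, but of order $1/\log k$ under an unknown sequential MAR mechanism. Error $\epsilon$ therefore costs $d^{\Theta(1/\epsilon)}$ records in the first case and $d^{\exp(\Theta(1/\epsilon))}$ in the second. More generally, if the observation probabilities are within $\zeta$ of constants, the rate is $1/k+1/\log(k/\zeta)$ under MAR and $1/k+1/\log(1/\zeta)$ without it. The upper bounds rest on a dimension-free inequality between observed-data likelihood and generation error. The MAR lower bound uses a weak confounder that exactly cancels the visible trace of a much larger feature. It also applies to the error of every learned completion model.
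\end{abstract}

\section{Introduction}

Flow matching trains a velocity field by regression on complete data points \cite{lipman}. Khan, Nahim and Ju \cite{khan} study records with missing entries. They show that drawing these entries from their true posterior leaves the objective unchanged, and they bound the effect of a learned completion model by its error $\varepsilon_\phi$. They leave open what happens when both the completion model and the flow must be estimated from the incomplete data, and what can be identified under weaker conditions on the mechanism.

Their oracle does not distinguish MCAR from MAR. Neither does the likelihood, from which a MAR mechanism factors out \cite{rubin}. In fixed dimension, with complete records available, nonparametric density estimation under MAR is essentially as accurate as with complete data \cite{cherief}. All of this suggests that MAR is harmless.

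We show that in high dimension it is not, and we find its cost up to constants. We assume a Lipschitz velocity field, the kind of regularity used for the generation bound in \cite{khan}. We assume no parametric model, no completion oracle, no complete records, and no smoothness of the mechanism. Table~\ref{tab} summarizes the result.

\begin{table}[h]
\centering
\begin{tabular}{@{}lll@{}}
\toprule
observations & minimax $W_2/\sqrt d$ & records for error $\epsilon$\\
\midrule
complete data, MCAR, or known MAR & $1/k$ & $d^{\Theta(1/\epsilon)}$\\
unknown MAR & $1/\log k$ & $d^{\exp(\Theta(1/\epsilon))}$\\
unknown MAR of strength $\zeta$ & $1/k+1/\log(k/\zeta)$ & \\
missing not at random (MNAR), strength $\zeta$ & $1/k+1/\log(1/\zeta)$ & \\
\bottomrule
\end{tabular}
\caption{\textbf{Overview of the rates.} Here $k=\log n/\log d$. The classes of mechanisms are defined in Section~\ref{sec:setup}.}
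\label{tab}
\end{table}

Two effects combine to produce the gap. First, erasing a fraction of many coordinates acts like adding Gaussian noise. A feature of the law at frequency $\omega$ can contribute $\omega^{-2}$ to the error while leaving a trace of size only $e^{-c\omega^2}$ in the observed data. Second, a Lipschitz flow can contain a component of relative size $1/k$ that is too complicated to learn from $n=d^k$ records. A MAR mechanism can use this component as a confounder and cancel any trace smaller than $1/k$. Features with $\omega^2\asymp\log k$ then disappear. Our upper bound shows that nothing worse can happen.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove matching upper and lower bounds under MCAR, sequential MAR, and MNAR, at every mechanism strength.
\item We prove that excess observed-data log-loss per coordinate controls generation error, with no dependence on dimension. Polynomially many records therefore suffice at any fixed accuracy under MAR, however irregular the mechanism is.
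\item We prove that no learned completion model can guarantee $\varepsilon_\phi=o(\sqrt d/\log k)$ under MAR.
\end{itemize}

\section{Related Work}

\noindent\textbf{Distribution estimation with incomplete data.}
Nonparametric estimation under non-monotone MAR is analyzed in \cite{cherief,zou}, and a gradient-flow generator is proposed in \cite{kremling}. The rates in \cite{cherief} are for fixed dimension and depend on a lower bound for the probability of a complete record. In our setting that probability can be exponentially small. Departures from MCAR in high-dimensional Gaussian models are studied in \cite{verchand}. Our sequential mechanisms are a version of the randomized monotone processes of Robins and Gill \cite{gill}.

\noindent\textbf{The cost of an unknown propensity.}
Robins and Ritov \cite{ritov} showed that an ignorable mechanism can matter for estimation. Without smoothness, a mean that is easy to estimate with known propensities has no uniformly consistent estimator with unknown ones. Perturbing the outcome law and the propensity by the same random function is their idea, developed further in \cite{robins}. We use it to cancel a signal that erasure has already attenuated exponentially. This is what turns a confounding bias of order $1/k$ into an error of order $1/\log k$.

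\noindent\textbf{Learning regular laws from complete data.}
Baliga \cite{baliga} proves that laws with bounded log-density curvature and bounded posterior covariances are approximately determined by their low-order moments, and obtains the complete-data rate $k^{-3/2}$ for that class. Bizeul and Klartag \cite{bizeul} prove related results for regression. The complete-data entry of Table~\ref{tab} is the counterpart of Baliga's theorem for our less smooth class, and we regard it as a baseline. Proposition~\ref{prop:back} and Lemma~\ref{lem:net} adapt Proposition~9 and Theorem~5 of \cite{baliga}, and the random tensor field of Lemma~\ref{lem:field} is also used there. Our proof of Proposition~\ref{prop:back} follows the log-convexity method of \cite{agmon,putterman}. None of these works treats missing data.

\noindent\textbf{Erasure and noise.}
Comparing a product channel with erasure one coordinate at a time is standard \cite{polyanskiy}, as is entropy contraction along the heat flow \cite{ordentlich}. We make these tools apply to all Lipschitz flows by first smoothing until the laws are strongly log-concave. Logarithmic rates are familiar from Gaussian deconvolution \cite{fan}. Here they arise although every observed value is exact.

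\section{Preliminaries and Problem Setup}\label{sec:setup}

Let $\gamma$ be the standard Gaussian law and $Z\sim\gamma$, in the dimension given by context. We identify laws with their densities. For independent $X_0\sim\gamma$ and $X_1\sim p$ in $\R^d$, the flow-matching velocity is
\[
u_p(x,t)=\E[X_1-X_0\mid (1-t)X_0+tX_1=x].
\]
Fix $L>1$. Let $\cP_L$ consist of the laws with finite second moment such that $|\E X_1|\le L\sqrt d$ and $u_p(\cdot,t)$ is $L$-Lipschitz for all $0<t<1$. These classes contain $\gamma$ and are closed under products and rotations. For large enough $L$ they contain laws with $2^d$ modes.

\paragraph{Incomplete observations.}
As in \cite{khan}, $M^j=1$ means that $X^j$ is observed, $\Lambda=\{j:M^j=1\}$, and a record is $O=(\Lambda,X_\Lambda)$. Any mechanism $\pi$ is described by its propensities
\[
\pi_j=\Pr(M^j=1\mid X,M^1,\dots,M^{j-1}).
\]
It is \emph{sequential MAR} if each $\pi_j$ is a function of the masks and observed values of coordinates $1,\dots,j-1$. The functions are arbitrary, and the patterns need not be monotone. Fix $\rho\in(0,1)$. For a strength $\zeta\in[0,1/2]$, define three classes.
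\begin{itemize}
\item $\mathrm{MNAR}(\zeta)$ contains all mechanisms with $\pi_j\ge1-\rho$ and $|\pi_j-\bar\pi_j|\le\zeta$ for some constants $\bar\pi_j\in[1-\rho,1]$.
\item $\mathrm{MAR}(\zeta)$ contains the sequential MAR members of $\mathrm{MNAR}(\zeta)$. We write $\mathrm{MAR}=\mathrm{MAR}(1/2)$, where the strength restriction is vacuous.
\item $\mathrm{MCAR}=\mathrm{MAR}(0)$ contains the independent masks, including complete data.
\end{itemize}
For $n$ independent records, the minimax risk over a class $\mathcal M$ is
\[
\cR_n(\mathcal M)=\inf_{\widehat p}\ \sup_{p\in\cP_L,\ \pi\in\mathcal M}\ \frac{\E W_2(\widehat p,p)}{\sqrt d}.
\]
Throughout, $k=\log n/\log d$. Constants $c,C>0$, and those implicit in $\asymp$ and $\Theta$, depend only on $L$ and $\rho$.

\paragraph{Noise time.}
Let $p_\tau$ be the law of $e^{-\tau}X+\sqrt{1-e^{-2\tau}}\,Z$ for $X\sim p$. This is the flow-matching path, rescaled and run backward. Set
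\[
h^p_\tau=\log(p_\tau/\gamma),\qquad b^p_\tau=\nabla h^p_\tau,\qquad a(\tau)=(L+1)(e^{2\tau}-1)^{-1/2}.
\]
Let $\cG$ be the laws with finite second moment, $|\E X|\le L\sqrt d$, and $\|\nabla^2h^p_\tau\|_{\rm op}\le a(\tau)$ for all $\tau>0$. This class is closed under $p\mapsto p_\tau$ and contains $\cP_L$ (Lemma~\ref{lem:reg}). Fix $T_0\ge1$ with $a(T_0)\le1/2$.

\section{Minimax Rates without a Completion Oracle}\label{sec:main}

\noindent\textbf{1) The three mechanisms have three different rates.}

\begin{theorem}[Minimax rates]\label{thm:main}
There is $d_0=d_0(L,\rho)$ such that, for $d\ge d_0$, $d^2\le n\le e^{\sqrt d}$, and $0<\zeta\le1/2$,
\begin{align*}
\cR_n(\mathrm{MCAR})&\asymp\frac1k,\\
\cR_n(\mathrm{MAR}(\zeta))&\asymp\frac1k+\frac1{\log(k/\zeta)},\\
\cR_n(\mathrm{MNAR}(\zeta))&\asymp\frac1k+\frac1{\log(1/\zeta)}.
\end{align*}
The complete-data risk is also of order $1/k$. The upper bounds are attained by estimators with values in $\cP_L$ that use no propensities.
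\end{theorem}

The theorem follows from Propositions~\ref{prop:upper} and~\ref{prop:lower}. In particular, $\cR_n(\mathrm{MAR})\asymp1/\log k$. The full loss already occurs at strength $\zeta=1/k$. For large $k$, the complete-data rate survives only if $\zeta$ is exponentially small in $k$.

\medskip\noindent\textbf{2) The cost comes from not knowing the mechanism.}

\begin{corollary}[Sample complexity]\label{cor:sample}
For every sufficiently small $\epsilon>0$ and all $d\ge d_0(L,\rho,\epsilon)$, the least $n$ with risk at most $\epsilon$ is $d^{\exp(\Theta(1/\epsilon))}$ over $\mathrm{MAR}$. It is $d^{\Theta(1/\epsilon)}$ over $\mathrm{MCAR}$, and also for any single known mechanism in $\mathrm{MAR}$.
\end{corollary}

\noindent\textbf{3) Learned completion cannot close the gap.}
Let $r^\star(\cdot\mid O)$ be the true law of the missing entries given a record. The analysis in \cite{khan} takes as its input the error $\varepsilon_\phi=\E_OW_1(q_\phi(\cdot\mid O),r^\star(\cdot\mid O))$ of a completion model on a new record.

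\begin{corollary}[Unavoidable completion error]\label{cor:completion}
In the range of Theorem~\ref{thm:main}, every rule for learning $q_\phi$ from $n$ records satisfies
\[
\sup_{p\in\cP_L,\ \pi\in\mathrm{MAR}}\E\,\varepsilon_\phi\ge\frac{c\sqrt d}{\log k}.
\]
\end{corollary}

This covers inverse-probability weighting with estimated propensities and every scheme that alternates imputation with training.

\begin{remark}[Log-concave data]\label{rem:lc}
The separation does not rely on multimodality. For laws with $\frac12I\preceq-\nabla^2\log p\preceq\frac32I$, our construction gives a MAR risk of at least $c(\log k)^{-3/2}$. The complete-data rate there is at most $Ck^{-3/2}$ \cite{baliga}.
\end{remark}

The two corollaries and the remark are proved in Appendix~\ref{app:cor}.

\section{Likelihood and Confounding Analysis}\label{sec:analysis}

Let $\D_\pi(p\|q)$ be the KL divergence between the laws of a record under $p$ and under $q$, with the same mechanism $\pi$. Under MAR the mechanism cancels, so
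\begin{equation}\label{eq:ignore}
\D_\pi(p\|q)=\E_{p,\pi}\log\frac{p(X_\Lambda)}{q(X_\Lambda)}\le\KL(p\|q),
\end{equation}
where $p(x_\lambda)$ denotes a marginal density. This is the excess observed-data log-loss of $q$.

\medskip\noindent\textbf{1) Incomplete records carry the noisy part of the flow.}

\begin{lemma}[Missingness dominates noise]\label{lem:dom}
Let $p,q\in\cG$, and let $\pi$ be sequential MAR with all $\pi_j\ge\alpha>0$. For $T=T_0+\log(1/\alpha)$,
\[
\KL(p_T\|q_T)\le\D_\pi(p\|q).
\]
\end{lemma}

\noindent\textbf{2) The noisy part determines the rest, with logarithmic stability.}

\begin{proposition}[Backward stability]\label{prop:back}
Let $p,q\in\cG$, $T\ge1$, and $K>0$. If $\KL(p_T\|q_T)\le de^{-KT}$, then
\[
W_2(p,q)\le C\sqrt d/K,\qquad \KL(p_{T_0}\|q_{T_0})\le Cde^{-cK}.
\]
\end{proposition}

Both are proved in Appendix~\ref{app:stab}. Together they show that a likelihood which ignores the mechanism controls the generated law.

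\begin{theorem}[Likelihood-to-generation stability]\label{thm:lik}
Under the conditions of Lemma~\ref{lem:dom}, suppose that $\D_\pi(p\|q)\le\eta d$ or $\D_\pi(p_{T_0}\|q_{T_0})\le\eta d$, where $0<\eta<1$. Then
\[
\frac{W_2(p,q)}{\sqrt d}\le C\,\frac{1+\log(1/\alpha)}{\log(1/\eta)}.
\]
\end{theorem}

Indeed, apply Lemma~\ref{lem:dom} to $(p,q)$ or to $(p_{T_0},q_{T_0})$. In either case $\KL(p_T\|q_T)\le\eta d$ at $T=2T_0+\log(1/\alpha)$. Now take $K=\log(1/\eta)/T$ in Proposition~\ref{prop:back}.

\medskip\noindent\textbf{3) Two maximum-likelihood estimators attain the rates.}
Both search a finite set of flows that covers the possible low-order moments. The first uses the records as they are. The second adds noise to the observed values. Noise destroys ignorability, at a cost proportional to $\zeta$, but it reduces the approximation error from polynomial to exponential in $k$.

\begin{proposition}[Upper bounds]\label{prop:upper}
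For $d\ge2$ and $n\ge d^2$, we have $\cR_n(\mathrm{MAR})\le C/\log k$ and $\cR_n(\mathrm{MNAR}(\zeta))\le C/k+C/\log(1/\zeta)$. The last term is zero when $\zeta=0$.
\end{proposition}

Since $\max\{\log k,\log(1/\zeta)\}\ge\frac12\log(k/\zeta)$, the better of the two estimators attains the stated rate over $\mathrm{MAR}(\zeta)$. The proof is in Appendix~\ref{app:upper}.

\medskip\noindent\textbf{4) A weak confounder can hide a strong feature.}

\begin{proposition}[Lower bounds]\label{prop:lower}
In the range of Theorem~\ref{thm:main}, the risk is at least $c/k$ with complete data, at least $c/\log(k/\zeta)$ over $\mathrm{MAR}(\zeta)$, and at least $c/\log(1/\zeta)$ over $\mathrm{MNAR}(\zeta)$.
\end{proposition}

For MAR, split a record into blocks $(W,U,V)$. Each $V^i$ depends on an oscillating feature of $U$ and, much more weakly, on a complicated function $\xi_i(W)$. Random erasures in $U$ leave only a tiny predictable part of the feature. The mechanism sees $W$ and selects on $\xi_i(W)$ by just enough to cancel that part. To a learner who cannot predict $\xi_i$, the records look like independent Gaussians with MCAR masks. Appendix~\ref{app:lower} gives the proof.

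\paragraph{Scope.}
The results are statistical. The estimators use exhaustive search, and the constants grow quickly with $L$. The MAR lower bound holds for any larger class of mechanisms, but the MAR upper bound is proved only for sequential ones.

\section{Conclusion and Future Work}

A Lipschitz flow can be learned from polynomially many records, none of them complete, without a completion oracle. Under MCAR this is as easy as learning from complete data, up to constants in the rate. Under unknown sequential MAR the degree of the polynomial is exponentially larger. Under MNAR even a very weak dependence on the missing values leaves a large error.

Three questions remain. Can the MAR rate be attained in time polynomial in $n$? Does the upper bound extend to MAR mechanisms that are not sequential? Finally, our MAR lower bound uses covariates that are always observed. We do not know whether the gap persists when every propensity is also bounded away from one.

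\appendix

\section{Notation and Standard Tools}

We write $|\cdot|$ for the Euclidean norm and $\partial_e$ for the derivative along a unit vector $e$. Bounds involving $\partial_e$ hold for all such $e$. We use the following facts; see \cite{bgl,vershynin} for background.

\begin{enumerate}[label=(T\arabic*)]
\item \emph{Entropy along the flow.} We have $\frac d{d\tau}\KL(p_\tau\|q_\tau)=-\int|b^p_\tau-b^q_\tau|^2p_\tau$. By convexity of KL, $\KL(p_\tau\|q_\tau)\le W_2(p,q)^2/(4\tau)$.

\item \emph{Strong log-concavity.} Let $\nu=e^{-V}$ be a density on $\R^r$ with $\nabla^2V\succeq I/2$. Then $\operatorname{Var}_\nu f\le2\E_\nu|\nabla f|^2$, and $\KL(\mu\|\nu)\le\int|\nabla\log(\mu/\nu)|^2\mu$. The Hessian bound survives fixing coordinates, multiplying by a log-concave function, marginalizing, and passing to $\nu_\tau$. With (T1) this gives $\KL(\mu_\tau\|\nu_\tau)\le e^{-\tau}\KL(\mu\|\nu)$.

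The bound $\nabla^2V\preceq3I/2$ also survives fixing coordinates and marginalizing. Under both bounds, the mean $\bar y$ is within $\sqrt{2r}$ of the mode, and $|V(y)|\le C(r+|y-\bar y|^2)$.

\item \emph{Mehler's formula.} For the orthonormal Hermite polynomials $H_{\mathbf i}$ and $0<r<1$,
\[
\sum_{\mathbf i}r^{|\mathbf i|}H_{\mathbf i}(x)^2=(1-r^2)^{-d/2}e^{r|x|^2/(1+r)}.
\]
Here $|\mathbf i|$ is the total degree. The Hermite coefficients of $p_\tau/\gamma$ are $e^{-|\mathbf i|\tau}\E_pH_{\mathbf i}$.

\item \emph{Gaussian bounds.} Consider a centered Gaussian process on a product of three unit balls of $\R^m$, with variances at most $C$ and $C$-Lipschitz as a map into $L^2$. Its supremum is at most $C'\sqrt m$ with probability at least $1-e^{-m}$, by Sudakov--Fernique and Gaussian concentration. For $m\le m'$, the singular values of a standard Gaussian $m\times m'$ matrix lie within $\sqrt m+s$ of $\sqrt{m'}$ with probability at least $1-2e^{-s^2/2}$. By Pinsker's inequality, $\mathrm{TV}(N(0,\Sigma),N(0,I))\le2\|\Sigma-I\|_{\rm HS}$.

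\item \emph{Dimension-free cutoffs.} For nonempty closed $\Gamma\subset\R^m$ and $r>0$, there is a smooth $\psi:\R^m\to[0,1]$ that equals one on $\Gamma$, vanishes at distance $3r/4$ or more from $\Gamma$, and satisfies $|\partial_e^j\psi|\le Cr^{-j}$ for $j=1,2$. To see this, scale to $r=1$. Lasry--Lions regularization \cite{lasry} and mollification approximate $\min\{\operatorname{dist}(\cdot,\Gamma),1\}$ within $1/5$ by a smooth function whose gradient and Hessian are bounded by absolute constants. Compose it with a smooth step that equals one below $1/5$ and zero above $1/2$.
\end{enumerate}

\section{Full Proofs of the Stability Results}\label{app:stab}

\subsection{Regularity of Lipschitz Flows}

\begin{lemma}\label{lem:reg}
\begin{enumerate}[label=(\alph*)]
\item $\cP_L\subset\cG$. Conversely, if $\|\nabla^2h^p_\tau\|_{\rm op}\le A(e^{2\tau}-1)^{-1/2}$ for all $\tau>0$, then $u_p(\cdot,t)$ is $(1+2A)$-Lipschitz.
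\item Each $p\in\cG$ is the law of $\Psi(Z)$, where $\Psi$ and $\Psi^{-1}$ are $C$-Lipschitz and $|\Psi(0)|\le C\sqrt d$. In particular, $\cG$ has $W_2$-diameter at most $C\sqrt d$, and $W_2(p,p_s)\le C\sqrt{ds}$ for $s\le1$.
\item For $p\in\cG$, every pattern $\lambda$, and $\tau>0$,
\[
|\log p(x_\lambda)|\le C(d+|x_\lambda|^2),\quad |h^p_\tau(x)|\le C(d+|x|^2),\quad |b^p_\tau(x)|\le C(1+a(\tau))(\sqrt d+|x|).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The score of the interpolant at time $t$ is $(tu_p(x,t)-x)/(1-t)$. Put $c_t^2=t^2+(1-t)^2$ and $e^{-\tau}=t/c_t$, so that $t/(1-t)=(e^{2\tau}-1)^{-1/2}$. Rescaling by $c_t$ gives
\[
\nabla^2h^p_\tau(y)=\frac t{1-t}\big[c_t^2\,\nabla u_p(c_ty,t)+(1-2t)I\big].
\]
Both claims follow from $1/2\le c_t^2\le1$ and $|1-2t|\le c_t^2$.

(b) This is the construction of \cite{kim}. Since $\partial_\tau p_\tau=\nabla\cdot(p_\tau b^p_\tau)$, the flow of $\dot y=-b^p_\tau(y)$ transports the marginals. Between any two positive times it is bi-Lipschitz with constant $\exp\int_0^\infty a<\infty$. The maps from time $S$ to time $1/S$ are bounded at the origin, because the marginals have bounded first moments. By Arzel\`a--Ascoli, a subsequence converges locally uniformly as $S\to\infty$. The limit $\Psi$ is bi-Lipschitz, hence onto, and sends $\gamma$ to $p$. Also $|\Psi(0)-\E_pX|\le C\E|Z|$. The remaining claims follow from $\E_p|X|^2\le Cd$.

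(c) Change of variables gives $e^{-C(d+|x|^2)}\le p(x)\le e^{Cd-c|x|^2}$ for a version of the density. Integrating over the missing coordinates proves the first bound. Applying it to $p_\tau\in\cG$ proves the second. For the third, use Taylor's inequality $r|\partial_eh^p_\tau(x)|\le|h^p_\tau(x+re)-h^p_\tau(x)|+a(\tau)r^2/2$ with $r=\sqrt d+|x|$.
\end{proof}

All derivatives of $h^p_\tau$ grow at most polynomially in $x$, locally uniformly in $\tau>0$. This is \cite[Lemma 2.2(i)]{putterman}, whose proof needs only that $p$ has finite moments of all orders. Since $p_\tau$ has Gaussian tails, the differentiations and integrations by parts below are justified.

\subsection{Comparison of Missingness and Noise}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
Given a record, retain each observed coordinate $j$ independently with probability $\alpha/\pi_j$. Under sequential MAR this probability is a function of the record. Conditional on $X$ and on all earlier masks and retention decisions, coordinate $j$ is retained with probability $\alpha$. The result is therefore an independent mask of rate $\alpha$, whatever the law of $X$. We call this operation \emph{thinning}.

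Next apply noise for time $T_0$ to the retained values. We obtain an independently masked sample from $\bar p=p_{T_0}$ or $\bar q=q_{T_0}$. By the choice of $T_0$, both laws satisfy the two Hessian bounds of (T2).

Put $\tau=\log(1/\alpha)$. Starting from $\bar p$ or $\bar q$, apply noise for time $\tau$ to coordinates $1,\dots,j$ and independent masks of rate $\alpha$ to the others. Let $D_j$ be the KL divergence between the two output laws. Then $D_d=\KL(p_T\|q_T)$, and data processing gives $D_0\le\D_\pi(p\|q)$.

The experiments defining $D_{j-1}$ and $D_j$ share the outputs $\Omega$ of all coordinates other than $j$. Let $\mu^\Omega$ and $\nu^\Omega$ be the conditional laws of input coordinate $j$ under $\bar p$ and $\bar q$. By the chain rule,
\[
D_j-D_{j-1}=\E_{\bar p}\big[\KL(\mu^\Omega_\tau\|\nu^\Omega_\tau)-\alpha\KL(\mu^\Omega\|\nu^\Omega)\big].
\]
The law $\nu^\Omega$ comes from $\bar q$ by fixing coordinates, multiplying by Gaussian likelihoods, and marginalizing. By (T2), the integrand is nonpositive. Thus $D_d\le D_0$.
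\end{proof}

\subsection{Backward Stability}

\begin{proof}[Proof of Proposition~\ref{prop:back}]
By Lemma~\ref{lem:reg}, $W_2(p,q)\le C\sqrt d$ and $\KL(p_{T_0}\|q_{T_0})\le Cd$. We may therefore assume that $K$ exceeds a large constant. Assume also $p\ne q$, so that $p_\tau\ne q_\tau$ for all $\tau$.

\emph{Step 1: a frequency inequality.} Put $w=b^q_\tau-b^p_\tau$. With norms and inner products in $L^2(p_\tau)$, define
\[
\cI=\|w\|^2>0,\qquad \cJ=\sum_i\|\nabla w_i\|^2,\qquad N=\cJ/\cI.
\]
Let $\mathcal D=\partial_\tau-b^p\cdot\nabla$ and $\cA=\Delta+(b^p-x)\cdot\nabla$. Then $\frac d{d\tau}\int\varphi\,p_\tau=\int(\mathcal D\varphi)\,p_\tau$ and $\langle\cA\varphi,\varphi'\rangle=-\langle\nabla\varphi,\nabla\varphi'\rangle$. Both $b^p$ and $b^q$ solve
\[
\partial_\tau b=\Delta b+(2b-x)\cdot\nabla b-b.
\]
Subtracting gives $\mathcal Dw=\cA w-w+f$, where $f=2(\nabla^2h^q)w$ and $\|f\|\le2a\sqrt{\cI}$. Moreover, $\mathcal D\nabla w_i=\nabla\mathcal Dw_i+(\nabla^2h^p)\nabla w_i$. Hence
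\[
\cI'=-2\cJ-2\cI+2\langle w,f\rangle,\qquad
\cJ'\le-2\|\cA w\|^2-2\cJ-2\langle\cA w,f\rangle+2a\cJ.
\]
Set $z=\cA w+Nw$, so that $\|z\|^2=\|\cA w\|^2-N\cJ$. Then
\[
\cI N'=\cJ'-N\cI'\le-2\|z\|^2-2\langle z,f\rangle+2a\cJ\le\tfrac12\|f\|^2+2a\cJ.
\]
Thus $N'\le2aN+2a^2$ and $|(\log\cI)'+2N+2|\le4a$. Let $\kappa=\exp(2\int_0^\infty a)$. Since $\int_{K^{-2}}^\infty a^2\le C\log K$, we obtain for $K^{-2}\le s\le\tau$
\begin{equation}\label{eq:freq}
N(\tau)\le\kappa N(s)+C\log K,\qquad
\kappa^{-2}\le\frac{\cI(\tau)}{\cI(s)}\exp\Big(2\int_s^\tau(N+1)\Big)\le\kappa^2.
\end{equation}

\emph{Step 2: bounds on $\cI$.} By (T1), some $T'\in[T,2T]$ has $\cI(T')\le de^{-KT'/2}$. Put $s_0=K^{-2}$ and $N_0=K/(32\kappa)$. Let $s_1$ be the first time in $[s_0,T']$ with $N\le N_0$, or $T'$ if there is none.

If $s_1<T'$, then \eqref{eq:freq} gives $N+1\le K/8$ on $[s_1,T']$. In either case,
\[
\cI(s)\le Cde^{-KT'/4}\quad(s_1\le s\le T'),\qquad
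\cI(s)\le Cde^{-KT'/2-2(s-T')}\quad(s\ge T').
\]
On $[s_0,s_1)$ we have $N>N_0$ and $\cJ\le4a^2d\le Cd/s$, so $\cI(s)\le Cd/(Ks)$. If $s_1>1/K$, then $\cI(1/K)\le Cd$, and \eqref{eq:freq} gives $\cI(s)\le Cde^{-cKs}$ on $[1/K,s_1)$. Integrating these bounds and using $T'\ge1$,
\[
\int_{s_0}^\infty\sqrt{\cI}\le C\sqrt d/K,\qquad \int_1^\infty\cI\le Cde^{-cK}.
\]
By (T1), the second inequality proves the KL claim.

\emph{Step 3: transport.} Couple $p_S$ and $q_S$ optimally and run their flows backward. The $L^2$ distance between the trajectories grows at rate at most $a$ times itself plus $\sqrt{\cI}$. Gr\"onwall's inequality and $S\to\infty$ give $W_2(p_{s_0},q_{s_0})\le\sqrt\kappa\int_{s_0}^\infty\sqrt{\cI}$. By Lemma~\ref{lem:reg}(b), passing from time $s_0$ to time zero costs at most $C\sqrt d/K$.
\end{proof}

\section{Full Proofs of the Upper Bounds}\label{app:upper}

\subsection{A Finite Set of Candidate Flows}

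\begin{lemma}\label{lem:net}
Let $d\ge2$, and let $k$ exceed a large constant. There is $\cN\subset\cP_L$ with $\log|\cN|\le\sqrt n$ such that every $p\in\cP_L$ has a $q\in\cN$ with
\[
\KL(p_{T_0}\|q_{T_0})\le Cde^{-ck},\qquad \KL(p\|q_{1/k})\le Cd/\sqrt k.
\]
\end{lemma}

\begin{proof}
Take $r=c_0/d$ with $c_0\le1/e$ small. By (T3) and Lemma~\ref{lem:reg}(b), $\sum_{\mathbf i}r^{|\mathbf i|}\E_pH_{\mathbf i}^2\le4$ on $\cP_L$. For an integer $\ell\ge1$, the vectors $(r^{|\mathbf i|/2}\E_pH_{\mathbf i})_{|\mathbf i|\le\ell}$ thus lie in a ball of radius $2$ and dimension at most $(d+1)^\ell$. Choose $\cN$ so that its vectors form a maximal $r^{\ell/2}$-separated subset of them. A volume bound gives $\log|\cN|\le d^{C\ell}$. Taking $\ell=\lfloor ck\rfloor$ makes this at most $\sqrt n$.

Given $p$, take the nearest $q\in\cN$ and put $T=\log(1/r)$. Splitting the Hermite expansion at degree $\ell$,
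\[
\|p_T-q_T\|_{L^1}^2\le\sum_{\mathbf i}r^{2|\mathbf i|}(\E_pH_{\mathbf i}-\E_qH_{\mathbf i})^2\le17r^\ell.
\]
By Cauchy--Schwarz and Lemma~\ref{lem:reg},
\[
\KL(p_T\|q_T)\le\int(p_T-q_T)(h^p_T-h^q_T)\le Cd\,\|p_T-q_T\|_{L^1}^{1/2}\le de^{-\ell T/8}
\]
for large $\ell$. Proposition~\ref{prop:back} gives the first claim and $W_2(p,q)\le C\sqrt d/k$.

Put $s=1/k$. By (T1), $\KL(p_s\|q_s)\le Cd/k$. For $0<\tau\le s$, let $v=b^p_\tau-b^q_s$. Then
\[
\frac d{d\tau}\KL(p_\tau\|q_s)=-\int b^p_\tau\cdot v\,p_\tau=\int(\nabla\cdot v-x\cdot v)\,p_\tau.
\]
The Hessian bound and Lemma~\ref{lem:reg} bound its absolute value by $Cd/\sqrt\tau$. Integration and lower semicontinuity of KL give $\KL(p\|q_s)\le\KL(p_s\|q_s)+Cd\sqrt s$.
\end{proof}

\subsection{The Two Estimators}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
The diameter bound lets us assume that $k$ is large. We use two observations for both estimators.

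First, by Lemma~\ref{lem:reg}, if the data law and the candidate $q$ belong to $\cG$, then $\log q(X_\Lambda)$ has subexponential norm at most $Cd$ under any mechanism. Take $|\cN|$ candidates. By Bernstein's inequality and a union bound, the largest deviation of an empirical mean log-likelihood from its expectation has mean at most $Cdn^{-1/4}\le Cde^{-ck}$.

Second, suppose that $q\in\cG$ is random and that one of the divergences in Theorem~\ref{thm:lik} has expectation at most $C\eta d$, with $\eta<1$ and $\alpha\ge c$. It exceeds $\sqrt\eta\,d$ with probability at most $C\sqrt\eta$. That theorem and the diameter bound give
\begin{equation}\label{eq:markov}
\E W_2(p,q)\le C\sqrt d/\log(1/\eta).
\end{equation}

\emph{MAR.} Let $\widehat q\in\cN$ maximize the empirical mean of $\log q_{1/k}(X_\Lambda)$. By \eqref{eq:ignore}, Lemma~\ref{lem:net}, and the first observation,
\[
\E\,\D_\pi(p\|\widehat q_{1/k})\le Cd/\sqrt k.
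\]
Apply \eqref{eq:markov} with $\eta=k^{-1/2}$, and use $W_2(\widehat q,\widehat q_{1/k})\le C\sqrt{d/k}$.

\emph{MNAR of strength $\zeta$.} We may assume that $\zeta$ is below a small constant, and in particular that $\zeta\le(1-\rho)/2$. Delete each observed entry with probability $1/2$, and apply noise for time $T_0$ to the rest. A processed record has the form $(\Lambda',Y_{\Lambda'})$ with $Y\sim p_{T_0}$. Let $\widehat q\in\cN$ maximize the empirical mean of $\log q_{T_0}(Y_{\Lambda'})$.

Realize the original mask as $M^j=\mathbf 1\{\Upsilon_j\le\pi_j\}$ with independent uniform variables $\Upsilon_j$. Define
\[
S=\{j:\Upsilon_j\le\bar\pi_j-\zeta,\ j\text{ is not deleted}\},\qquad
D=\{j:\bar\pi_j-\zeta<\Upsilon_j\le\bar\pi_j+\zeta\}.
\]
Then $S\subset\Lambda'\subset S\cup D$, and $(S,D)$ is independent of $Y$. The set $S$ follows an independent mask $\pi^0$ with rates in $[(1-\rho)/4,1/2]$. Also $\Pr(j\in D\mid S)\le4\zeta$.

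Fix $q\in\cN$. Let $\bar Y$ be the conditional mean of the full vector under $q_{T_0}$ given the coordinates $Y_S$. By strong convexity, the conditional mode of the other coordinates has norm at most $2|\nabla\log q_{T_0}(Y_S,0)|$. Hence (T2) and Lemma~\ref{lem:reg}(c) give $|\bar Y|^2\le C(d+|Y|^2)$. Apply (T2) to the conditional density of the coordinates in $\Lambda'\setminus S$ given those in $S$:
\[
|\log q_{T_0}(Y_{\Lambda'})-\log q_{T_0}(Y_S)|\le C\sum_{j\in D}\big(1+(Y^j-\bar Y^j)^2\big).
\]
Conditioning on $(S,Y)$ shows that the right side has mean at most $C\zeta d$. The population log-likelihood of each candidate is therefore within $C\zeta d$ of its value under $\pi^0$. By \eqref{eq:ignore}, Lemma~\ref{lem:net}, and the first observation,
\[
\E\,\D_{\pi^0}(p_{T_0}\|\widehat q_{T_0})\le Cd\,(e^{-ck}+\zeta).
\]
Now \eqref{eq:markov} finishes the proof.
\end{proof}

\section{Full Proofs of the Lower Bounds}\label{app:lower}

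Throughout this appendix $d$ is large, $d^2\le n\le e^{\sqrt d}$, and
\[
m=\lfloor\rho d/64\rfloor,\qquad \ell=\lceil10k\rceil,\qquad \sigma_0^2=\E\sin^2Z>0.43,\qquad \epsilon_0=\min\{1/20,(L-1)/40\}.
\]

\subsection{Oscillating Perturbations with Lipschitz Velocity}

\begin{lemma}\label{lem:gadget}
Let $\omega\ge1$ and $0<\epsilon\le\epsilon_0$. Suppose that a smooth $g:\R^{d-m}\to\R^m$ satisfies
\begin{equation}\label{eq:adm}
\max_i|g_i|\le\epsilon/\omega,\qquad|\partial_eg|\le\epsilon,\qquad\sum_i|\partial_e^2g_i|\le\epsilon\omega.
\end{equation}
Define
\[
p^g(y,v)=\gamma(y,v)\prod_{i=1}^m\big(1+g_i(y)\sin(\omega v^i)\big).
\]
Then $p^g\in\cP_L$, $\|\nabla^2\log(p^g/\gamma)\|_{\rm op}\le16\epsilon\omega$, and $W_1(p^g,\gamma)\ge\E_\gamma|g|^2/(5\epsilon\sqrt m)$.
\end{lemma}

\begin{proof}
Since sine is odd, $p^g$ is a density. Its mean has norm at most $\sqrt d$. For $\tau\ge0$, put $\sigma^2=1-e^{-2\tau}$ and $\beta=e^{-\omega^2\sigma^2/2}$. We have $e^{h_\tau(x)}=\E(p^g/\gamma)(e^{-\tau}x+\sigma Z)$. Integrating out the noise in $v$ gives
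\[
e^{h_\tau(x)}=\E\exp R\big(e^{-\tau}x+\sigma(Z',0)\big),\qquad R=\sum_i\log(1+\varphi_i),\qquad\varphi_i=\beta g_i(y)\sin(\omega v^i),
\]
where $Z'$ is standard Gaussian in $\R^{d-m}$. By \eqref{eq:adm},
\[
|\varphi_i|\le1/2,\qquad\sum_i(\partial_e\varphi_i)^2\le4\beta^2\epsilon^2,\qquad\sum_i|\partial_e^2\varphi_i|\le4\beta\epsilon\omega.
\]
Therefore $\|\nabla^2R\|_{\rm op}\le H:=16\epsilon\omega\beta$. At $\tau=0$ this is the Hessian claim.

Since $xe^{-x^2/2}\le e^{-1/2}$, we have $\sigma H\le10\epsilon\le1/2$. The law $\nu$ of $Z'$ tilted by $e^R$ thus has a potential with Hessian at least $I/2$. By (T2),
\[
|\partial_e^2h_\tau|=e^{-2\tau}\big|\E_\nu\partial_e^2R+\operatorname{Var}_\nu\partial_eR\big|\le e^{-2\tau}(H+2\sigma^2H^2)\le20\epsilon\,(e^{2\tau}-1)^{-1/2}.
\]
Lemma~\ref{lem:reg}(a) gives $p^g\in\cP_L$.

Finally, $\sum_ig_i(y)\sin(\omega v^i)$ is $2\epsilon\sqrt m$-Lipschitz. Its mean is zero under $\gamma$ and $\E\sin^2(\omega Z)\,\E_\gamma|g|^2\ge\sigma_0^2\,\E_\gamma|g|^2$ under $p^g$.
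\end{proof}

\subsection{A Smooth Function That Looks Independent across Records}

Let $G=(G_1,\dots,G_m)$ consist of independent standard Gaussian tensors in $(\R^m)^{\otimes\ell}$. For $w\in\R^m\setminus\{0\}$, put
\[
\Phi(w)=(w/|w|)^{\otimes\ell},\qquad\theta_i(w)=\langle G_i,\Phi(w)\rangle,\qquad\xi^G_i(w)=\sin\theta_i(w).
\]

\begin{lemma}\label{lem:field}
\begin{enumerate}[label=(\alph*)]
\item Let $W_1,\dots,W_{n+1}$ be independent standard Gaussian vectors. After averaging over $G$, the law of $(W_s,\xi^G(W_s))_{s\le n+1}$ is within $C/n$ in total variation of the law in which all $\xi^G_i(W_s)$ are replaced by independent copies of $\sin Z$, independent of the $W_s$.
\item There is a set of \emph{regular} $G$, of probability at least $1-e^{-cd}$, each of which admits a smooth $\widetilde\xi:\R^m\to[-1,1]^m$ with
\[
\gamma(\widetilde\xi\ne\xi^G)\le e^{-cd},\quad|\partial_e\widetilde\xi|\le C\sqrt\ell,\quad\sum_i|\partial_e^2\widetilde\xi_i|\le C\ell,\quad\E_\gamma|\widetilde\xi|^2\ge m/4.
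\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given the $W_s$, the vectors $(\theta_i(W_s))_s$ are independent $N(0,\Sigma)$, with $\Sigma_{ss'}=\cos^\ell\angle(W_s,W_{s'})$. For $s\ne s'$,
\[
\E\Sigma_{ss'}^2=\frac{(2\ell-1)!!}{m(m+2)\cdots(m+2\ell-2)}\le(\ell/m)^\ell\le d^{-\ell/2}\le n^{-5}.
\]
Here we used $k\le\sqrt d/\log d$. By (T4), the distance is at most $2\sqrt m\,(n+1)n^{-5/2}\le C/n$.

(b) We first show that the derivatives of $\Phi$ of order $j\le3$ along unit vectors have norm at most $C(\sqrt\ell/|w|)^j$. The squared norm is a derivative of order $2j$ of $\exp(\ell\log\cos\angle(w,w'))$, evaluated at $w'=w$. There, $\log\cos\angle$ and its gradient vanish, and its derivatives of order $i\le6$ are at most $C|w|^{-i}$. Each nonzero term in the chain rule thus has at most $j$ factors of $\ell$, as required.

Put $r=\frac14\sqrt{m/\ell}$ and fix $w$ with $|w|\ge\sqrt m/2$. For $j\le2$, consider the process $r^j\langle e',\partial_e^j\theta(w+rx)\rangle$, with $x,e,e'$ ranging over the unit ball. By the derivative bounds it satisfies the hypotheses of (T4). With probability at least $1-3e^{-m}$, therefore,
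\begin{equation}\label{eq:local}
|\partial_e^j\theta|\le C\sqrt m\,r^{-j}\quad\text{on the ball of radius $r$ about $w$, for }j=0,1,2.
\end{equation}
Let $\Gamma$ be the closed set of $w$ with $|w|\ge\sqrt m/2$ that satisfy \eqref{eq:local}. Call $G$ regular if $\gamma(\Gamma)\ge1-e^{-cd}$ and $\E_\gamma|\xi^G|^2\ge m/3$. The first condition fails with exponentially small probability by Fubini's theorem and Markov's inequality. So does the second by Hoeffding's inequality, because the $\E_\gamma(\xi^G_i)^2$ are independent, lie in $[0,1]$, and have mean $\sigma_0^2$.

Take $\psi$ from (T5), and set $\widetilde\theta=\psi\theta$ and $\widetilde\xi_i=\sin\widetilde\theta_i$. By \eqref{eq:local}, $|\partial_e\widetilde\theta|\le C\sqrt\ell$ and $|\partial_e^2\widetilde\theta|\le C\ell/\sqrt m$ everywhere. Hence $\sum_i|\partial_e^2\widetilde\xi_i|\le|\partial_e\widetilde\theta|^2+\sqrt m\,|\partial_e^2\widetilde\theta|\le C\ell$. The other claims follow because $\widetilde\xi=\xi^G$ on $\Gamma$.
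\end{proof}

\subsection{Reduction to an Ideal Experiment}

Order the coordinates as $(W,U,V)\in\R^m\times\R^{d-2m}\times\R^m$. Each construction below has a frequency $\omega\ge1$ and an amplitude $\delta=c_1\epsilon/\omega$, with $c_1$ a small constant. We take $\epsilon=\epsilon_0$ unless stated otherwise.

Each construction produces a record from $W\sim\gamma$ and a vector $\xi\in[-1,1]^m$, by a random rule that does not otherwise involve $G$. We compare three versions.
\begin{itemize}
\item The \emph{real} experiment uses $\xi=\widetilde\xi(W)$ for a regular $G$. Its data law is some $p^g$.
\item The \emph{raw} experiment uses $\xi=\xi^G(W)$.
\item The \emph{ideal} experiment draws the $\xi_i$ afresh for each record, as independent copies of $\sin Z$.
\end{itemize}
We will check three properties.
\begin{enumerate}[label=(\roman*)]
\item In the real experiment, $g$ satisfies \eqref{eq:adm} and $\E_\gamma|g|^2\ge\delta^2m/4$.
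\item The real mechanism belongs to the required class.
\item An ideal record is within $e^{-cd}$ in total variation of a \emph{null} record, which has data law $\gamma$ and an MCAR mechanism.
\end{enumerate}
These imply that for every randomized statistic $\mathsf S\in[0,1]$ of $n+1$ records, some regular $G$ satisfies
\begin{equation}\label{eq:test}
\E_{\rm real}\mathsf S\le\E_{\rm null}\mathsf S+C/n.
\end{equation}
Indeed, Lemma~\ref{lem:field}(a) and (iii) give this bound for the raw experiment averaged over $G$. Restricting to regular $G$, selecting one, and passing to the real experiment add at most $Cne^{-cd}\le C/n$.

By (i) and Lemma~\ref{lem:gadget}, $W_2(p^g,\gamma)\ge\Delta:=c\epsilon\sqrt d/\omega^2$. For any estimator, take $\mathsf S=\min\{W_2(\widehat p,\gamma)/\Delta,1\}$. Its expected error is at least $\Delta\,\E_{\rm null}\mathsf S$ under the null and at least $\Delta(1-\E_{\rm real}\mathsf S)$ in the real experiment. By \eqref{eq:test}, one of these is at least $\Delta/3$. Thus (i)--(iii) imply
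\begin{equation}\label{eq:lb}
\cR_n\ge c\epsilon/\omega^2.
\end{equation}

\subsection{The Three Constructions}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Complete data.} Take $\omega^2=\ell$ and $g=\delta\xi$, and observe everything. Lemma~\ref{lem:field}(b) gives (i). The ideal $\xi_i$ are independent and centered, so an ideal record has law $\gamma$. Now \eqref{eq:lb} gives $c/k$.

\medskip
\emph{A feature that erasure hides.} Let $m'=d-2m$, so that $m\le\rho m'/32$. Let $Q\subset[m']$ contain each index independently with probability $\rho$. For an $m\times m'$ matrix $B$, let $B_Q$ consist of its columns in $Q$. Call $Q$ \emph{good} if $B_QB_Q^\top\succeq(\rho/8)I$.

There is a $B$ with $\|B\|_{\rm op}\le3$ for which $Q$ is good with probability at least $1-e^{-cd}$. To see this, draw the entries independently from $N(0,1/m')$. Except with exponentially small probability, $|Q|\ge\rho m'/2$. In that case (T4) with $s=\sqrt{\rho m'/32}$ shows that $Q$ is good, again except with exponentially small probability. The norm bound also follows from (T4). Fubini's theorem and Markov's inequality give a fixed $B$. Put
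\[
\chi_i=\cos\big(\omega(BU)^i\big),\qquad \bar\pi=1-\rho/2.
\]
Then $|\partial_e\chi|\le3\omega$, $\sum_i|\partial_e^2\chi_i|\le9\omega^2$, and $\E_\gamma\chi_i^2\ge1/2$.

In both remaining constructions, $W$ is always observed and the missing coordinates of $U$ form the set $Q$. Let $\mathcal H_i$ be the part of the record that precedes $V^i$. It consists of $W$, $Q$, the observed part of $U$, and the masks and observed values of $V^1,\dots,V^{i-1}$. Define a function of this history by
\begin{equation}\label{eq:mu}
\mu_i=\mathbf 1\{Q\text{ is good}\}\ \E_{\rm ideal}[\chi_i\mid\mathcal H_i].
\end{equation}
The propensity of $V^i$ will be a function of $(\mu_i,\xi_i,V^i)$, and $g_i$ will be a function of $(\chi_i,\xi_i)$. The joint law of $(U,\mathcal H_i)$ then involves only $\mu_1,\dots,\mu_{i-1}$, so \eqref{eq:mu} is a valid recursion. The same functions $\mu_i$ are used in all three experiments.

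We claim that
\begin{equation}\label{eq:small}
|\mu_i|\le e^{-\rho\omega^2/16}.
\end{equation}
Given a good $Q$ and the observed part of $U$, the vector $BU$ is Gaussian with covariance at least $(\rho/8)I$. After further conditioning on $(BU)^j$ for all $j\ne i$, the variable $(BU)^i$ is Gaussian with variance at least $\rho/8$. The rest of $\mathcal H_i$ depends on the missing part of $U$ only through $\chi_1,\dots,\chi_{i-1}$, so conditioning on it changes nothing more. The Gaussian characteristic function and the tower property give \eqref{eq:small}. We choose versions of the $\mu_i$ that satisfy it everywhere.

\medskip
\emph{MAR.} Take
\[
\omega^2=\frac{16}\rho\log\frac{6\ell}{\rho\zeta},\qquad
g_i=\delta\Big(\chi_i+\frac{\xi_i}\ell\Big),
\]
and observe $V^i$ with probability
\[
\bar\pi\Big(1-\frac{\ell\mu_i\xi_i}{\sigma_0^2}\Big).
\]
In the real experiment, $|g_i|\le2\delta$, $|\partial_eg|\le\delta(3\omega+C)$, and $\sum_i|\partial_e^2g_i|\le\delta(9\omega^2+C)$. Also $\|g_i\|_{L^2(\gamma)}\ge\delta(2^{-1/2}-1/\ell)\ge\delta/2$. This proves (i) for small $c_1$.

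By \eqref{eq:small}, the propensity is within $\rho\zeta/2$ of $\bar\pi$, so it lies in $[1-\rho,1]$. In the real experiment it is a function of $\mathcal H_i$, because $W$ is observed. The mechanism therefore belongs to $\mathrm{MAR}(\zeta)$, which is (ii).

For (iii), let $Q$ be good. The ideal $\xi_i$ is independent of $(U,\mathcal H_i)$, with mean zero and variance $\sigma_0^2$. Given $\mathcal H_i$, the subdensity for observing $V^i=v$ is
\begin{align*}
&\bar\pi\gamma(v)\,\E\Big[\Big(1-\frac{\ell\mu_i\xi_i}{\sigma_0^2}\Big)\Big(1+\delta\Big(\chi_i+\frac{\xi_i}\ell\Big)\sin(\omega v)\Big)\,\Big|\,\mathcal H_i\Big]\\
&\qquad=\bar\pi\gamma(v)\big(1+\delta\mu_i\sin(\omega v)-\delta\mu_i\sin(\omega v)\big)=\bar\pi\gamma(v).
\end{align*}
The remaining probability $1-\bar\pi$ is that of a missing entry. By induction on $i$, given a good $Q$, the ideal record has exactly the law of a Gaussian record whose $V$ coordinates are observed independently at rate $\bar\pi$. This proves (iii). Since $\omega^2\asymp\log(k/\zeta)$, \eqref{eq:lb} gives the MAR bound.

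\medskip
\emph{MNAR.} Take $\omega^2=\frac{16}\rho\log\frac6{\rho\zeta}$ and $g_i=\delta\chi_i$. Observe $V^i$ with probability $\bar\pi/(1+\delta\mu_i\sin(\omega V^i))$. Properties (i) and (ii) follow as before, now with the class $\mathrm{MNAR}(\zeta)$. For good $Q$, the density of $V^i$ given $\mathcal H_i$ is $\gamma(v)(1+\delta\mu_i\sin(\omega v))$. The observed subdensity is again $\bar\pi\gamma(v)$, which proves (iii). Since $\omega^2\asymp\log(1/\zeta)$, \eqref{eq:lb} completes the proof.
\end{proof}

Every class in Theorem~\ref{thm:main} contains the complete-data mechanism, so the bound $c/k$ applies to all of them. With Proposition~\ref{prop:upper}, this proves the theorem.

\subsection{Consequences}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:sample}]
Risk is nonincreasing in $n$. Solving the rates of Theorem~\ref{thm:main} for $k$ gives the claims for MAR and MCAR. For fixed $\epsilon$ and large $d$, the resulting sample sizes are in the range of the theorem. A known sequential MAR mechanism can be thinned to MCAR, and it can be simulated from complete data. Its risk is therefore of order $1/k$.
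\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:completion}]
Use the MAR construction with $\zeta=1/2$. The function $F=\sum_i\chi_i\sin(\omega V^i)$ does not depend on $G$, is bounded by $m$, and is $4\omega\sqrt m$-Lipschitz. Its mean is zero under $\gamma$ and at least $\sigma_0^2\delta m(1/2-1/\ell)\ge\delta m/6$ under every real $p^g$.

Learn $q_\phi$ from $n$ records, and use it to complete record $n+1$ to a vector $\widetilde X$. In either experiment, Kantorovich--Rubinstein duality gives $|\E F(\widetilde X)-\E F(X)|\le4\omega\sqrt m\,\E\varepsilon_\phi$. Apply \eqref{eq:test} to $\mathsf S=(1+F(\widetilde X)/m)/2$. For some regular $G$,
\[
4\omega\sqrt m\,\big(\E_{\rm null}\varepsilon_\phi+\E_{\rm real}\varepsilon_\phi\big)\ge\delta m/6-Cm/n\ge\delta m/12.
\]
The claim follows because $\delta/\omega\asymp1/\log k$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:lc}]
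Use the MAR construction with $\zeta=1/2$ and $\epsilon=\min\{\epsilon_0,1/(32\omega)\}$. By Lemma~\ref{lem:gadget}, $\|\nabla^2\log(p^g/\gamma)\|_{\rm op}\le1/2$. Then \eqref{eq:lb} gives a risk of at least $c\,\omega^{-3}\asymp(\log k)^{-3/2}$.
\end{proof}

\end{document}
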